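\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\se}{\mathsf{e}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

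\title{Finite free position of $\ast$-subalgebras of the matrix algebra: a sharp obstruction from five projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two subalgebras of the matrix algebra $\cM_n$ are in finite free position if every pair of elements, one from each, realizes finite free convolution without averaging. Ueda proved that two maximal abelian $\ast$-subalgebras can be in this position only for $n\le3$. We show that the obstruction needs neither maximality nor commutativity. If a unital $\ast$-subalgebra $\cB$ contains five mutually orthogonal nonzero projections, of any ranks, then the unital $\ast$-subalgebras in finite free position with $\cB$ are exactly the scalars and the algebras generated by the projection onto a trace vector of $\cB$. The number five is optimal: for $n\ge4$, every abelian unital $\ast$-subalgebra of dimension at most four is in finite free position with the algebra generated by some projection of rank two. The proof of the obstruction uses the Thom--Porteous formula and equivariant localization.

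For $n\ge7$ we also extend Ueda's bound $\delta_2(U)\ge\frac{n-3}{2n}$ for the uniform-minor discrepancy from flat unitaries to all unitaries. This gives the minimum of $\delta_2$ over the unitary group for every odd $n\ge7$.
\end{abstract}

\section{Introduction}

We write $\cM_{m\times n}$ for the complex $m\times n$ matrices and put $\cM_n:=\cM_{n\times n}$. The unitary group is $\cU_n$, the algebra of diagonal matrices is $\cD_n$, the identity is $I_n$, and the normalized trace is $\tau:=\frac1n\Tr$. We set $[n]:=\{1,\dots,n\}$ and $N_{n,r}:=\binom nr$. All $\ast$-subalgebras of $\cM_n$ are assumed to contain $I_n$, and projections are self-adjoint.

Finite free probability, developed by Marcus, Spielman and Srivastava \cite{MSS22} and by Marcus \cite{Mar21}, is built on two operations on characteristic polynomials. With $W$ a Haar distributed element of $\cU_n$, they are
$$
\chi_A\boxplus_n\chi_B:=\EE[\chi_{A+WBW^\ast}],
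\qquad
\chi_A\boxtimes_n\chi_B:=\EE[\chi_{AWBW^\ast}].
$$
In the terminology of Arizmendi, Lehner and Rosenmann \cite{ALR25}, the matrices $A$ and $B$ are in {\it additive finite free position} when $\chi_{A+B}=\chi_A\boxplus_n\chi_B$, and in {\it multiplicative finite free position} when $\chi_{AB}=\chi_A\boxtimes_n\chi_B$. The same terms apply to $\ast$-subalgebras $\cA$ and $\cB$ when the identity holds for all $A\in\cA$ and $B\in\cB$. For $\ast$-subalgebras the two notions agree (Lemma~\ref{lem:equiv}), so we usually omit the adjective.

Two real symmetric matrices can always be rotated into finite free position \cite[Lemma 5.4]{Mar21}. For whole algebras the situation is different. Ueda \cite[Theorem 3.1]{Ued26} proved that the maximal abelian $\ast$-subalgebras (MASAs) $\cD_n$ and $U\cD_nU^\ast$ are in finite free position if and only if $n\le3$ and $U\in\cU_n$ is {\it flat}, meaning that all its entries have modulus $n^{-1/2}$. The dimension of a MASA grows with $n$, and one might hope that algebras of fixed dimension can be placed in finite free position once their multiplicities are large. This suggests the following problem.

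\begin{prob}\label{prob:main}
Which pairs of $\ast$-subalgebras of $\cM_n$ are in finite free position?
\end{prob}

Our first main result solves the problem whenever one of the algebras contains five mutually orthogonal nonzero projections. For a projection $P$, put $\CC[P]:=\CC I_n+\CC P$. A unit vector $\xi\in\CC^n$ is a {\it trace vector} of $\cB$ if $\xi^\ast B\xi=\tau(B)$ for all $B\in\cB$. If $\cB$ contains five such projections, then by Theorem~\ref{thm:main} the following are equivalent for every $\ast$-subalgebra $\cA$:
\begin{itemize}
\item $\cA$ and $\cB$ are in additive finite free position;
\item $\cA$ and $\cB$ are in multiplicative finite free position;
\item $\cA=\CC I_n$, or $\cA=\CC[\xi\xi^\ast]$ for a trace vector $\xi$ of $\cB$.
\end{itemize}
Thus, for $n\ge5$, the two $n$-dimensional algebras in Ueda's nonexistence theorem can be replaced by an arbitrary five-dimensional abelian $\ast$-subalgebra and a single projection of rank between $2$ and $n-2$. Call a $\ast$-subalgebra {\it elementary} if it equals $\CC[P]$ for a projection $P$ of rank at most one. It follows that two non-elementary $\ast$-subalgebras in finite free position have bounded size, independently of $n$: each of their elements has at most four distinct eigenvalues.

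Our second main result shows that five is the exact threshold, for every choice of multiplicities. By Theorem~\ref{thm:exist}, for $n\ge4$ an abelian $\ast$-subalgebra $\cB$ is in finite free position with some non-elementary $\ast$-subalgebra if and only if
$$
\dim\cB\le4.
$$
If $\dim\cB\le3$, the partner can be generated by a projection of any prescribed rank. This last statement uses the Helton--Vinnikov theorem, following the idea of \cite{Mar21}. We also construct pairs of three-dimensional algebras in finite free position for every $n\ge3$, and a noncommutative example.

The closest earlier results concern $\cB=\cD_n$. The matrices in finite free position with $\cD_n$ are the principally balanced ones \cite{ALR25}, which were classified by Huang and Oeding \cite{HO17}. The case $\cB=\cD_n$ of Theorem~\ref{thm:main} can be deduced from these two papers; see Remark~\ref{rem:HO}. Their arguments, like those of \cite{Ued26}, work with individual minors. When $\cB$ has multiplicities, finite free position prescribes only certain sums of minors, and we need another method.

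We view the problem as one about determinantal representations of an elementary symmetric polynomial with repeated variables. It is classical that a determinantal hypersurface of degree at least two in $\mathbb P^4$ is singular (see \cite{Bea00}), and Netzer and Thom \cite{NT12} used the related phenomenon of eigenvalue crossing to rule out Hermitian representations. Our hypersurfaces are often singular or even reducible, so the classical criterion is not enough. We locate their singular points on $(\mathbb P^1)^5$ and show by localization that these points cannot support the Thom--Porteous class.

Finally, we return to MASAs. Ueda measured the failure of finite free position by the {\it uniform-minor discrepancies} $\delta_r(U)$ and proved that $\delta_2(U)\ge\frac{n-3}{2n}$ for flat $U$ \cite[Theorem 5.2]{Ued26}. Theorem~\ref{thm:delta} and Corollary~\ref{cor:delta} remove the flatness assumption for $n\ge7$:
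$$
\delta_r(U)\ge\frac{n-3}{2n}\qquad\text{for all }U\in\cU_n\text{ and }2\le r\le n-2.
$$
For $r=2$ and odd $n\ge7$ the bound is attained.

We do not give a full answer to Problem~\ref{prob:main} when neither algebra contains five mutually orthogonal nonzero projections. Remark~\ref{rem:open} lists some cases that remain open.

Section~\ref{sec2} contains the algebraic preparations, and Section~\ref{sec3} proves the classification. The constructions that show its sharpness are in Section~\ref{sec4}. Section~\ref{sec5} treats the discrepancy.


\section{Compressions and elementary symmetric polynomials}\label{sec2}

For $A\in\cM_n$, define $\se_r(A)$ by $\det(I_n+zA)=\sum_{r=0}^n\se_r(A)z^r$, so that $\se_r(A)=\Tr\bigwedge^rA$. The representation of $\cU_n$ on $\bigwedge^r\CC^n$ is irreducible. Schur's lemma therefore gives the standard formula
\begin{align}\label{eq:mean}
\EE[\se_r(AWBW^\ast)]=\frac{\se_r(A)\se_r(B)}{N_{n,r}},\qquad A,B\in\cM_n.
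\end{align}

\begin{lem}\label{lem:equiv}
Let $\cA,\cB\subset\cM_n$ be $\ast$-subalgebras, and let $\cA_0$ be a linear subspace with $\cA=\CC I_n+\cA_0$. The following conditions are equivalent.
\begin{enumerate}[\rm (1)]
\item $\cA$ and $\cB$ are in additive finite free position.
\item $\cA$ and $\cB$ are in multiplicative finite free position.
\item $\det(I_n+AB)=\EE[\det(I_n+AWBW^\ast)]$ for all $A\in\cA_0$ and $B\in\cB$.
\end{enumerate}
\end{lem}
\begin{proof}
The invertible matrices in $\cB$ form a dense subset that is closed under inversion. Replacing $B$ by $B^{-1}$ and multiplying by $\det B$, we see that (3) is equivalent to
$$
\det(A+B)=\EE[\det(A+WBW^\ast)],\qquad A\in\cA_0,\ B\in\cB.
$$
Scalar matrices can be absorbed into $B$, so this is equivalent to (1). In particular, (3) does not depend on the choice of $\cA_0$. For $\cA_0=\cA$ it is a restatement of (2).
\end{proof}

If one algebra is generated by a projection, a single coefficient decides the matter.

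\begin{prop}\label{prop:compress}
Let $1\le k\le n$, let $V\in\cM_{n\times k}$ satisfy $V^\ast V=I_k$, and put $P=VV^\ast$. Then $\CC[P]$ is in finite free position with a $\ast$-subalgebra $\cB$ if and only if
\begin{align}\label{eq:compress}
\det(V^\ast BV)=\frac{\se_k(B)}{N_{n,k}}\qquad\text{for all }B\in\cB.
\end{align}
In particular, for a unit vector $\xi$, the algebra $\CC[\xi\xi^\ast]$ is in finite free position with $\cB$ if and only if $\xi$ is a trace vector of $\cB$.
\end{prop}
\begin{proof}
For every $B\in\cM_n$ and $z\in\CC$ we have
$$
\det(I_n+zPB)=\det(I_k+zV^\ast BV)=\det\bigl(V^\ast(I_n+zB)V\bigr).
$$
Hence $\se_k(PB)=\det(V^\ast BV)$. Since $\se_k(P)=1$, formula \eqref{eq:mean} gives $\EE[\det(V^\ast WBW^\ast V)]=\se_k(B)/N_{n,k}$. Condition (3) of Lemma~\ref{lem:equiv}, with $\cA_0=\CC P$, therefore says that
$$
\det\bigl(V^\ast(I_n+zB)V\bigr)=\frac{\se_k(I_n+zB)}{N_{n,k}},\qquad z\in\CC,\ B\in\cB.
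$$
The matrices $I_n+zB$ exhaust $\cB$, so this is \eqref{eq:compress}.
\end{proof}

We next locate the critical points of an elementary symmetric polynomial with repeated variables. For distinct variables such a description is known, and is used for instance in \cite{CKSV22}. We start from a standard fact about gaps in the coefficients of a polynomial.

\begin{lem}\label{lem:gap}
Let $d\ge1$, and let $g(z)=\sum_ig_iz^i$ be a nonzero complex polynomial with at most $d$ distinct roots. Put $g_i=0$ for $i<0$. If $g_m=\dots=g_{m+d-1}=0$ for some $m\in\mathbb Z$, then either $g_i=0$ for all $i\le m$, or $g_i=0$ for all $i\ge m$.
\end{lem}
\begin{proof}
Suppose that $g_i\ne0$ for some $i<m$. After dividing by a power of $z$, we may assume that $g_0\ne0$ and $m\ge1$. Put $\rho(z)=\prod_\zeta(1-z/\zeta)$, where $\zeta$ runs over the distinct roots of $g$. Then $\rho g'=\sigma g$ for a polynomial $\sigma$ of degree at most $d-1$. Comparing coefficients of $z^{i-1}$ expresses $ig_i$ as a linear combination of $g_{i-1},\dots,g_{i-d}$. By induction, $g_i=0$ for all $i\ge m$.
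\end{proof}

Fix positive integers $n_1,\dots,n_b$ with sum $n$. Define polynomials $f_0,\dots,f_n$ in $s=(s_1,\dots,s_b)$ and $t=(t_1,\dots,t_b)$ by
\begin{align}\label{eq:f}
\prod_{j=1}^b(s_jz+t_jw)^{n_j}=\sum_{k=0}^nf_k(s,t)\,z^kw^{n-k}.
\end{align}

\begin{prop}\label{prop:critical}
Let $0\le k\le n$, and let $(s,t)\in\CC^{2b}$ satisfy $(s_j,t_j)\ne(0,0)$ for every $j$. If all first-order partial derivatives of $f_k$ vanish at $(s,t)$, then
$$
\sum_{j:\,s_j\ne0}n_j\le k-2\qquad\text{or}\qquad\sum_{j:\,t_j=0}n_j\ge k+2.
$$
\end{prop}
\begin{proof}
Put $\ell_j=s_jz+t_jw$ and $q=\prod_j\ell_j^{n_j}$. The first sum in the statement is the degree of $q(z,1)$, and the second is its order of vanishing at $z=0$.

After renumbering, let $\ell_1,\dots,\ell_d$ be a maximal pairwise non-proportional subfamily. Put $\pi=\ell_1\cdots\ell_d$ and
$$
g:=q/\pi=\sum_ig_iz^iw^{n-d-i},
$$
with $g_i=0$ outside the range $0\le i\le n-d$. Every linear factor of $g$ divides $\pi$.

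Let $\Lambda(h)$ denote the coefficient of $z^kw^{n-k}$ in a binary form $h$ of degree $n$. Then
$$
\frac{\partial f_k}{\partial s_j}=n_j\Lambda\Bigl(zg\frac{\pi}{\ell_j}\Bigr),\qquad
\frac{\partial f_k}{\partial t_j}=n_j\Lambda\Bigl(wg\frac{\pi}{\ell_j}\Bigr).
$$
Evaluation at the zeros of $\ell_1,\dots,\ell_d$ shows that $\pi/\ell_1,\dots,\pi/\ell_d$ are linearly independent. They thus form a basis of the binary forms of degree $d-1$. The hypothesis now gives $\Lambda(gh)=0$ for every binary form $h$ of degree $d$, that is,
$$
g_{k-d}=g_{k-d+1}=\dots=g_k=0.
$$
We apply Lemma~\ref{lem:gap} to $g(z,1)$ with $m=k-d$, and obtain two cases.

If $g_i=0$ for all $i\le k$, then $z^{k+1}$ divides $g$. Hence $z$ divides $\pi$, and $z^{k+2}$ divides $q$.

If $g_i=0$ for all $i\ge k-d$, then $\deg g(z,1)\le k-d-1<n-d$. Hence $w$ divides $g$, and so $w$ divides $\pi$. It follows that $\deg q(z,1)\le(k-d-1)+(d-1)=k-2$.
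\end{proof}


\section{Finite free position in the presence of five projections}\label{sec3}

We now prove the classification announced in the introduction.

\begin{thm}\label{thm:main}
Let $\cA,\cB\subset\cM_n$ be $\ast$-subalgebras, and assume that $\cB$ contains five mutually orthogonal nonzero projections. The following conditions are equivalent.
\begin{enumerate}[\rm (1)]
\item $\cA$ and $\cB$ are in additive finite free position.
\item $\cA$ and $\cB$ are in multiplicative finite free position.
\item $\cA=\CC I_n$, or $\cA=\CC[\xi\xi^\ast]$ for a trace vector $\xi$ of $\cB$.
\end{enumerate}
\end{thm}

The main step is the following proposition. It involves only one coefficient of the convolution, and it does not require self-adjointness.

\begin{prop}\label{prop:five}
Let $Q_1,\dots,Q_5\in\cM_n$ be nonzero idempotents with $Q_iQ_j=0$ for $i\ne j$ and $\sum_jQ_j=I_n$. Let $P\in\cM_n$ be an idempotent of rank $k$ such that
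\begin{align}\label{eq:hyp}
\se_k(PB)=\frac{\se_k(B)}{N_{n,k}}\qquad\text{for all }B\in\operatorname{span}\{Q_1,\dots,Q_5\}.
\end{align}
Then $k\le1$ or $k\ge n-1$.
\end{prop}

Its proof uses two standard theorems. Let $G=\CC^\times$, and take cohomology with rational coefficients. Then $H^\ast_G(\mathrm{pt})=\mathbb Q[u]$, where $u$ has degree two and is the first Chern class of the character of weight one.

\begin{description}
\item[Thom--Porteous formula.] Let $\varphi:\cE\to\cF$ be a morphism of algebraic vector bundles of equal rank on a smooth complex variety $Y$, and write $c(\cF)/c(\cE)=1+c_1+c_2+\cdots$. The class $c_2^2-c_1c_3$ is represented by a cycle supported on $\{y:\dim\Ker\varphi_y\ge2\}$; see \cite[Theorem 14.4]{Ful98}. In particular, it vanishes in $H^8(Y)$ if this set is empty. If the data are $G$-equivariant and the set is empty, the equivariant class vanishes in $H^8_G(Y)$. To see this, apply the statement to the smooth variety $(Y\times(\CC^{N}\setminus\{0\}))/G$, which computes $H^8_G(Y)$ for large $N$.

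\item[Localization formula.] Let $G$ act algebraically on a smooth projective variety $X$ with finitely many fixed points. Then every $\beta\in H^\ast_G(X)$ satisfies
$$
\int_X\beta=\sum_{p\in X^G}\frac{\beta|_p}{\operatorname{Eu}(T_pX)},
$$
where $\operatorname{Eu}$ is the equivariant Euler class \cite{AB84,BV82}. The left side lies in $\mathbb Q[u]$ and has degree $\deg\beta-2\dim_\CC X$. It is therefore zero if $\deg\beta<2\dim_\CC X$.
\end{description}

We shall split the sum over fixed points into two parts, as is done when computing integrals over circle quotients \cite{Kal95}.

\begin{proof}[Proof of Proposition~\ref{prop:five}]
Suppose that $2\le k\le n-2$. Let $n_j\ge1$ be the rank of $Q_j$, and write $n_J=\sum_{j\in J}n_j$ for $J\subset[5]$.

\medskip
\noindent{\bf Step 1: a determinantal representation.}
For $(s,t)\in\CC^{10}$, put $S=\sum_js_jQ_j$, $T=\sum_jt_jQ_j$ and
$$
\Phi(s,t):=PS+(I_n-P)T.
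$$
The block triangular form with respect to $\Ran P\oplus\Ker P$ shows that $\det(PB+I_n-P)=\se_k(PB)$ for every $B\in\cM_n$. If $T$ is invertible, then \eqref{eq:hyp} gives
$$
N_{n,k}\det\Phi(s,t)=N_{n,k}\,\se_k(PST^{-1})\det T=\se_k(ST^{-1})\det T.
$$
The right side is the coefficient of $z^k$ in $\det(T+zS)$. By continuity,
\begin{align}\label{eq:detPhi}
N_{n,k}\det\Phi(s,t)=f_k(s,t)\qquad\text{for all }(s,t)\in\CC^{10},
\end{align}
where $f_k$ is defined by \eqref{eq:f}.

\medskip
\noindent{\bf Step 2: an equivariant bundle map.}
Let $X=(\mathbb P^1)^5$, with coordinates $[s_j:t_j]$. Let $\lambda\in G$ act on $\CC^2$ by $\diag(\lambda,1)$. This gives an action on $X$ and on the tautological line bundle $L_j\subset X\times\CC^2$ of the $j$-th factor. Put
$$
\cE:=\bigoplus_{j=1}^5L_j\otimes\Ran Q_j,\qquad\cF:=X\times\CC^n,
$$
where $\lambda$ acts trivially on $\Ran Q_j$ and acts on the fibre $\CC^n$ of $\cF$ by $\lambda P+I_n-P$. Both bundles have rank $n$. The formula
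$$
\varphi\bigl((s_j,t_j)\otimes v\bigr):=s_jPv+t_j(I_n-P)v,\qquad v\in\Ran Q_j,
$$
defines an equivariant morphism $\varphi:\cE\to\cF$. Once homogeneous coordinates of a point are chosen, $\varphi$ is given there by the matrix $\Phi(s,t)$.

If $\dim\Ker\Phi(s,t)\ge2$, then the adjugate of $\Phi(s,t)$ is zero, so all first-order partial derivatives of $\det\Phi$ vanish at $(s,t)$. By \eqref{eq:detPhi} and Proposition~\ref{prop:critical}, the point lies in one of the sets
$$
Z_0:=\Bigl\{\sum_{j:\,s_j\ne0}n_j\le k-2\Bigr\},\qquad
Z_\infty:=\Bigl\{\sum_{j:\,t_j=0}n_j\ge k+2\Bigr\}.
$$
These subsets of $X$ are Zariski closed and $G$-invariant. They are disjoint, because $t_j=0$ implies $s_j\ne0$.

\medskip
\noindent{\bf Step 3: splitting the Thom--Porteous class.}
Let $\alpha=c_2^2-c_1c_3\in H^8_G(X)$ be formed from $c(\cF)/c(\cE)$, and put $Y=X\setminus(Z_0\cup Z_\infty)$. By Step 2 and the Thom--Porteous formula, $\alpha|_Y=0$. Thus $\alpha$ lifts to $H^8_G(X,Y)$. The open sets $X\setminus Z_0$ and $X\setminus Z_\infty$ cover $X$ and intersect in $Y$, so the relative Mayer--Vietoris sequence gives
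$$
H^8_G(X,Y)\cong H^8_G(X,X\setminus Z_0)\oplus H^8_G(X,X\setminus Z_\infty).
$$
Hence $\alpha=\alpha_0+\alpha_\infty$ in $H^8_G(X)$, where $\alpha_0$ vanishes on $X\setminus Z_0$ and $\alpha_\infty$ vanishes on $X\setminus Z_\infty$. At a fixed point $p$ we therefore have
\begin{align}\label{eq:restrict}
\alpha_0|_p=\begin{cases}\alpha|_p,&p\in Z_0,\\0,&p\notin Z_0.\end{cases}
\end{align}

\medskip
\noindent{\bf Step 4: localization.}
The fixed points are the points $p_J$, $J\subset[5]$, whose $j$-th coordinate is $[1:0]$ for $j\in J$ and $[0:1]$ for $j\notin J$. The tangent weight of $\mathbb P^1$ is $-1$ at $[1:0]$ and $+1$ at $[0:1]$. Hence $\operatorname{Eu}(T_{p_J}X)=(-1)^{|J|}u^5$. Moreover, $p_J\in Z_0$ if and only if $n_J\le k-2$.

At $p_J$, the weight one occurs $n_J$ times in $\cE$ and $k$ times in $\cF$, and all other weights are zero. So $c(\cF)/c(\cE)$ restricts to $(1+u)^{k-n_J}$, and $\alpha|_{p_J}=\psi(k-n_J)u^4$, where
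$$
\psi(d):=\binom d2^2-d\binom d3=\frac{d^2(d^2-1)}{12}=\binom{d+2}4+\binom{d+1}4.
$$
Since $\deg\alpha_0=8<10$, we have $\int_X\alpha_0=0$. The localization formula and \eqref{eq:restrict} give
\begin{align}\label{eq:zero}
\sum_{\substack{J\subset[5]\\n_J\le k-2}}(-1)^{|J|}\psi(k-n_J)=0.
\end{align}

\medskip
\noindent{\bf Step 5: positivity.}
The last expression for $\psi$ gives $\sum_{d\ge2}\psi(d)x^{d-2}=(1+x)/(1-x)^5$. Also, $\sum_J(-1)^{|J|}x^{n_J}=\prod_j(1-x^{n_j})$. The left side of \eqref{eq:zero} is therefore the coefficient of $x^{k-2}$ in
$$
\frac{1+x}{(1-x)^5}\prod_{j=1}^5(1-x^{n_j})=(1+x)\prod_{j=1}^5(1+x+\dots+x^{n_j-1}).
$$
This polynomial has degree $n-4$, and its coefficients of $x^0,\dots,x^{n-4}$ are all positive. As $0\le k-2\le n-4$, this contradicts \eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf (1) $\Leftrightarrow$ (2)} is Lemma~\ref{lem:equiv}.

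{\bf (3) $\Rightarrow$ (2):} This is clear for $\CC I_n$, and follows from Proposition~\ref{prop:compress} for $\CC[\xi\xi^\ast]$.

{\bf (2) $\Rightarrow$ (3):} The assumption on $\cB$ implies $n\ge5$. Enlarging one of the five projections, we may assume that their sum is $I_n$. By \eqref{eq:mean}, every projection in $\cA$ satisfies \eqref{eq:hyp}. By Proposition~\ref{prop:five}, its rank is $0$, $1$, $n-1$ or $n$.

Suppose that $\cA\ne\CC I_n$. A finite-dimensional $C^\ast$-algebra is spanned by its projections, so $\cA$ contains a projection $P=\xi\xi^\ast$ of rank one. Put $P^\perp=I_n-P$. A projection $R\in P^\perp\cA P^\perp$ other than $0$ and $P^\perp$ would have rank at most $n-2$, hence rank one. Then $P+R$ would have rank two, which is excluded. Thus $P^\perp\cA P^\perp=\CC P^\perp$.

If $C\in P^\perp\cA P$, then $CC^\ast$ has rank at most one and lies in $\CC P^\perp$, so $C=0$. Taking adjoints gives $P\cA P^\perp=0$ as well. Hence $\cA=\CC[P]$, and $\xi$ is a trace vector by Proposition~\ref{prop:compress}.
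\end{proof}

Every $\ast$-subalgebra of $\cM_n$ is unitarily conjugate to one of the form $\bigoplus_i\cM_{d_i}\otimes I_{m_i}$. The largest number of mutually orthogonal nonzero projections in it is $\sum_id_i$.

\begin{cor}\label{cor:main}
Let $\cB=\bigoplus_i\cM_{d_i}\otimes I_{m_i}\subset\cM_n$.
\begin{enumerate}[\rm (1)]
\item If $\cB$ is in finite free position with a non-elementary $\ast$-subalgebra, then $\sum_id_i\le4$. In particular, $\dim\cB\le16$, and every element of $\cB$ has at most four distinct eigenvalues.
\item If $\sum_id_i\ge5$, then $\cB$ is in finite free position with some $\ast$-subalgebra other than $\CC I_n$ if and only if $d_i\le m_i$ for all $i$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (1) is immediate from Theorem~\ref{thm:main}. For (2) we must decide when $\cB$ has a trace vector. Identify $\xi\in\CC^n$ with a family of matrices $X_i\in\cM_{d_i\times m_i}$. For $B=\bigoplus_iB_i\otimes I_{m_i}$ we have
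$$
\xi^\ast B\xi=\sum_i\Tr(B_iX_iX_i^\ast),\qquad\tau(B)=\sum_i\frac{m_i}n\Tr B_i.
$$
So $\xi$ is a trace vector exactly when $X_iX_i^\ast=\frac{m_i}nI_{d_i}$ for all $i$. This is solvable if and only if $d_i\le m_i$ for all $i$.
\end{proof}

\begin{rem}\label{rem:HO}
For $\cB=\cD_n$ the restriction on ranks also follows from earlier work. By \cite[Theorem 4.7]{ALR25}, a projection of rank $k$ in finite free position with $\cD_n$ has all principal minors of order $r$ equal to $a_r=\binom kr/\binom nr$. For $n\ge5$, \cite[Theorem 1.2]{HO17} says that the Hankel matrix $(a_{i+j})_{0\le i\le2,\,0\le j\le n-2}$ has rank at most two. If $2\le k\le n-2$, however, its columns $k-2,k-1,k$ have determinant $-a_k^3\ne0$. This argument needs finite free position with all of $\cD_n$, whereas Theorem~\ref{thm:main} needs it only with one five-dimensional subalgebra.
\end{rem}


\section{Finite free position of small subalgebras}\label{sec4}

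\subsection{Sharpness of the threshold}

Let $\cB$ be an abelian $\ast$-subalgebra with minimal projections $Q_1,\dots,Q_b$ of ranks $n_1,\dots,n_b$. Write $B_y=\sum_jy_jQ_j$ and $\mathbf 1=(1,\dots,1)$. A Naimark dilation turns a Hermitian determinantal representation into a compression of $\cB$.

\begin{lem}\label{lem:dilation}
Let $1\le k\le n$, and let $A_1,\dots,A_b\in\cM_k$ be Hermitian. Suppose that $M(y)=\sum_jy_jA_j$ satisfies $M(\mathbf 1)=I_k$ and $\det M(y)=\se_k(B_y)/N_{n,k}$ for all $y$. Then there is an isometry $V\in\cM_{n\times k}$ with $V^\ast B_yV=M(y)$ for all $y$, and $\CC[VV^\ast]$ is in finite free position with $\cB$.
\end{lem}
\begin{proof}
The polynomial $\det(I_k+zA_j)=\se_k(I_n+zQ_j)/N_{n,k}$ has nonnegative coefficients and degree at most $n_j$. Hence $A_j$ has no negative eigenvalue and has rank at most $n_j$. We can therefore choose $V_j:\CC^k\to\Ran Q_j$ with $V_j^\ast V_j=A_j$. Then $V=\sum_jV_j$ satisfies $V^\ast Q_jV=A_j$ and $V^\ast V=I_k$. Proposition~\ref{prop:compress} completes the proof.
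\end{proof}

We use the Helton--Vinnikov theorem \cite{HV07} in the homogeneous form of \cite{LPR05}. Let $f$ be a real form of degree $k$ in three variables, and let $e\in\mathbb R^3$ satisfy $f(e)=1$. Suppose that $x\mapsto f(y+xe)$ has only real roots for every $y\in\mathbb R^3$. Then $f(y)=\det M(y)$ for a real symmetric $k\times k$ matrix $M(y)$ of linear forms with $M(e)=I_k$.

\begin{thm}\label{thm:exist}
Let $n\ge4$, and let $\cB\subset\cM_n$ be an abelian $\ast$-subalgebra of dimension $b$. Let $K(\cB)$ be the set of $k\in[n-1]$ such that $\CC[P]$ is in finite free position with $\cB$ for some projection $P$ of rank $k$.
\begin{enumerate}[\rm (1)]
\item If $b\le3$, then $K(\cB)=[n-1]$.
\item If $b=4$, then $K(\cB)\supset\{1,2,n-2,n-1\}$.
\item If $b\ge5$, then $K(\cB)=\{1,n-1\}$.
\end{enumerate}
Moreover, $\cB$ is in finite free position with some non-elementary $\ast$-subalgebra if and only if $b\le4$.
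\end{thm}
\begin{proof}
The set $K(\cB)$ is invariant under $k\mapsto n-k$, since $\CC[P]=\CC[I_n-P]$. It contains $1$, because any $\xi$ with $\|Q_j\xi\|^2=n_j/n$ for all $j$ is a trace vector. Thus (3) follows from Theorem~\ref{thm:main}.

For (1), we enlarge $\cB$ if necessary and assume $b=3$. The form $f(y)=\se_k(B_y)/N_{n,k}$ satisfies $f(\mathbf 1)=1$. For real $y$, the polynomial
$$
\se_k(B_y+xI_n)=\frac1{(n-k)!}\frac{d^{n-k}}{dx^{n-k}}\prod_{j=1}^3(x+y_j)^{n_j}
$$
has only real roots by Rolle's theorem. The Helton--Vinnikov theorem and Lemma~\ref{lem:dilation} give $k\in K(\cB)$.

For (2), we construct a projection of rank two whenever $b\le4$. From $2\se_2(B)=(\Tr B)^2-\Tr B^2$ we get
\begin{align}\label{eq:e2}
\frac{\se_2(B)}{N_{n,2}}=\tau(B)^2-\frac{\tau(B^2)-\tau(B)^2}{n-1}.
\end{align}
The quadratic form $(\tau(B_y^2)-\tau(B_y)^2)/(n-1)$ on $\mathbb R^b$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Its rank is $b-1\le3$, so it equals $\lambda_1^2+\lambda_2^2+\lambda_3^2$ for real linear forms $\lambda_i$ vanishing at $\mathbf 1$. By \eqref{eq:e2}, the matrix
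\begin{align}\label{eq:pencil}
M(y)=\begin{pmatrix}
\tau(B_y)+\lambda_3(y)&\lambda_1(y)-\mathrm i\lambda_2(y)\\
\lambda_1(y)+\mathrm i\lambda_2(y)&\tau(B_y)-\lambda_3(y)
\end{pmatrix}
\end{align}
satisfies the hypotheses of Lemma~\ref{lem:dilation}. Hence $2\in K(\cB)$.

Since $n\ge4$, a projection of rank two generates a non-elementary algebra. Together with Theorem~\ref{thm:main}, this proves the last assertion.
\end{proof}

The next example extends the pairs of MASAs in $\cM_3$ found in \cite{Ued26} to every dimension $n\ge3$.

\begin{ex}[Two three-dimensional algebras]\label{ex:33}
Let $n\ge3$, and let $\cB$ be abelian of dimension three. In \eqref{eq:pencil} we may take $\lambda_3=0$. For the isometry $V$ given by Lemma~\ref{lem:dilation}, both diagonal entries of $V^\ast BV$ then equal $\tau(B)$ for $B\in\cB$. If $A=V\diag(a_1,a_2)V^\ast$, we obtain
$$
\det(I_n+AB)=\det\bigl(I_2+\diag(a_1,a_2)V^\ast BV\bigr)=1+(a_1+a_2)\tau(B)+a_1a_2\frac{\se_2(B)}{N_{n,2}}.
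$$
By \eqref{eq:mean}, this equals $\EE[\det(I_n+AWBW^\ast)]$. Lemma~\ref{lem:equiv} shows that the three-dimensional algebra $\CC I_n+V\cD_2V^\ast$ is in finite free position with $\cB$.
\end{ex}

\begin{ex}[A noncommutative algebra]\label{ex:M2}
Let $\cB=\cM_2\otimes I_m$, where $m\ge4$ and $n=2m$. Let $\sigma_0=I_2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Put $\theta=(n-1)^{-1/2}$, $p_0=(1+3\theta)/4$ and $p_1=p_2=p_3=(1-\theta)/4$. Choose orthonormal vectors $\eta_0,\dots,\eta_3\in\CC^m$, and define an isometry on $\CC^2$ by $Vv=\sum_{i=0}^3\sqrt{p_i}\,\sigma_iv\otimes\eta_i$. For $B=(\sum_{i=0}^3a_i\sigma_i)\otimes I_m$ we have
$$
V^\ast BV=a_0I_2+\theta\sum_{i=1}^3a_i\sigma_i,\qquad
\det(V^\ast BV)=a_0^2-\frac{a_1^2+a_2^2+a_3^2}{n-1}.
$$
By \eqref{eq:e2} and Proposition~\ref{prop:compress}, the non-elementary algebra $\CC[VV^\ast]$ is in finite free position with $\cB$.
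\end{ex}

\subsection{The partners of a MASA}

For completeness, we list all partners of $\cD_n$, including the dimensions $n\le4$ to which Theorem~\ref{thm:main} does not apply. An exception at $n=4$ also appears in \cite[Theorem 1.1]{HO17}.

\begin{cor}\label{cor:MASA}
A $\ast$-subalgebra $\cA\subset\cM_n$ is in finite free position with $\cD_n$ if and only if one of the following holds.
\begin{enumerate}[\rm (1)]
\item $\cA=\CC I_n$, or $\cA=\CC[\xi\xi^\ast]$ with $|\xi_i|^2=1/n$ for all $i$.
\item $n=3$ and $\cA=U\cD_3U^\ast$ for a flat unitary $U$.
\item $n=4$ and $\cA=\CC[P]$ for a projection $P$ with $P_{ii}=\frac12$ and $|P_{ij}|^2=\frac1{12}$ for all $i\ne j$.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:compress}, we need only consider non-elementary $\cA$ and $n\le4$. By Proposition~\ref{prop:compress} and the Cauchy--Binet formula, $\CC[VV^\ast]$ is in finite free position with $\cD_n$ exactly when every $k\times k$ minor of the isometry $V\in\cM_{n\times k}$ has squared modulus $1/N_{n,k}$.

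If $\cA$ is noncommutative, there are isometries $V_1,V_2\in\cM_{n\times k}$, for some $k\ge1$, with orthogonal ranges and all $V_iV_j^\ast\in\cA$. For a unit vector $(a_1,a_2)$, the isometry $V=a_1V_1+a_2V_2$ satisfies $VV^\ast\in\cA$. A given $k\times k$ minor of $V$ is a binary form of degree $k$ in $(a_1,a_2)$, so it vanishes for some unit vector. Hence $\cA$ is not in finite free position with $\cD_n$.

Three abelian cases remain. If $n=3$ and $\cA$ is a MASA, then \cite[Theorem 3.1]{Ued26} gives (2). If $n=4$ and $\cA=\CC[P]$ with $P$ of rank two, the condition is $P_{ii}P_{jj}-|P_{ij}|^2=\frac16$ for $i\ne j$. Summing over $j\ne i$ gives $P_{ii}=\frac12$, so the condition is equivalent to (3). Otherwise $n=4$ and $\cA$ contains orthogonal projections $\xi\xi^\ast$ and $\eta\eta^\ast$ of rank one. As in Ueda's proof, the conditions for $k=1,2$ force the four numbers $z_i=\eta_i/\xi_i$ to satisfy $|z_i-z_j|^2=\frac83$ for $i\ne j$. This is impossible in the plane.
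\end{proof}

\begin{rem}\label{rem:open}
For every $n\ge4$, Theorem~\ref{thm:exist} and Example~\ref{ex:33} give non-elementary abelian pairs in finite free position of dimensions $(2,2)$, $(2,3)$, $(2,4)$ and $(3,3)$. By Theorem~\ref{thm:main}, the only other candidates, up to order, are $(3,4)$ and $(4,4)$. We do not know whether these occur for some $n$. We have also not determined $K(\cB)$ in general for $\dim\cB=4$, nor all noncommutative algebras with $\sum_id_i\le4$ that have a non-elementary partner.
\end{rem}


\section{The discrepancy $\delta_2$ of an arbitrary unitary}\label{sec5}

Let $n\ge2$ and $U=(u_{pj})\in\cU_n$, and let $U[I,J]$ be the submatrix with rows $I$ and columns $J$. The uniform-minor discrepancy of \cite[Definition 4.1 and Lemma 4.3]{Ued26} is
$$
\delta_r(U):=\sum_{|I|=|J|=r}\Bigl(|\det U[I,J]|^2-\frac1{N_{n,r}}\Bigr)^2=\sum_{|I|=|J|=r}|\det U[I,J]|^4-1.
$$
Thus $\delta_1(U)=0$ exactly when $U$ is flat. We need two known inequalities; the second is Okumura's \cite{Oku74}.

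\begin{lem}\label{lem:zerosum}
Let $x\in\mathbb R^n$ satisfy $\sum_jx_j=0$, and put $\rho=\sum_jx_j^2$. Then
$$
\max_jx_j^2\le\frac{n-1}n\rho,\qquad\sum_jx_j^3\le\frac{n-2}{\sqrt{n(n-1)}}\rho^{3/2}.
$$
\end{lem}
\begin{proof}
The first inequality follows from $x_j^2=(\sum_{i\ne j}x_i)^2\le(n-1)(\rho-x_j^2)$. With $\mu=\sqrt{(n-1)\rho/n}$, the second follows from
$$
0\le\sum_j(\mu-x_j)\Bigl(x_j+\frac\mu{n-1}\Bigr)^2=\frac{n-2}{n-1}\mu\rho-\sum_jx_j^3.
$$
\end{proof}

\begin{thm}\label{thm:delta}
For every $n\ge2$ and $U\in\cU_n$,
$$
\delta_2(U)\ge\frac{n-3}{2n}+\frac{2n^2-13n-3}{n(4n-1)}\,\delta_1(U)+\sum_{1\le p<q\le n}\Bigl|\sum_{j=1}^nu_{pj}^2\overline{u_{qj}}^{\,2}\Bigr|^2.
$$
The coefficient of $\delta_1(U)$ is positive when $n\ge7$.
\end{thm}
\begin{proof}
Define matrices $R,S,T\in\cM_n$ by
$$
R_{pq}=\sum_j|u_{pj}|^2|u_{qj}|^2,\qquad
S_{pq}=\sum_ju_{pj}^2\overline{u_{qj}}^{\,2},\qquad
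T_{pq}=\sum_j|u_{pj}|^2u_{pj}\overline{u_{qj}}.
$$
Expanding $(u_{pj}u_{ql}-u_{pl}u_{qj})^2$ into three terms and summing its squared modulus gives
$$
\sum_{j,l}|u_{pj}u_{ql}-u_{pl}u_{qj}|^4=2R_{pp}R_{qq}+4R_{pq}^2+2|S_{pq}|^2-8\operatorname{Re}(T_{pq}T_{qp}).
$$
When we sum over all $p$ and $q$, each minor of order two occurs four times. With $\|\cdot\|_F$ denoting the Frobenius norm, we obtain
\begin{align}\label{eq:delta2}
1+\delta_2(U)=\frac12(\Tr R)^2+\|R\|_F^2+\frac12\|S\|_F^2-2\operatorname{Re}\Tr(T^2).
\end{align}

Put $\varepsilon_{pj}=|u_{pj}|^2-1/n$, $\Delta=(\varepsilon_{pj})$ and $\Gamma=\Delta\Delta^\ast$. All row and column sums of $\Delta$ and $\Gamma$ vanish. Write $\rho_p=\Gamma_{pp}=\sum_j\varepsilon_{pj}^2$, $\delta=\delta_1(U)=\sum_p\rho_p$ and $\Sigma=\sum_{p<q}|S_{pq}|^2$. Since $R_{pq}=1/n+\Gamma_{pq}$ and $S_{pp}=R_{pp}$, we have
$$
\Tr R=1+\delta,\qquad\|R\|_F^2=1+\|\Gamma\|_F^2,\qquad\|S\|_F^2=\frac{1+2\delta}n+\sum_p\rho_p^2+2\Sigma.
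$$
The matrix $T$ is the product of $(|u_{pj}|^2u_{pj})_{p,j}$ and the unitary $U^\ast$. Hence
$$
\operatorname{Re}\Tr(T^2)\le\|T\|_F^2=\sum_{p,j}|u_{pj}|^6=\frac{1+3\delta}n+\sum_{p,j}\varepsilon_{pj}^3.
$$
Substitution in \eqref{eq:delta2} yields
\begin{align}\label{eq:lower}
\delta_2(U)\ge\frac{n-3}{2n}+\Sigma+\frac{n-5}n\delta+\Bigl(\frac12\delta^2+\|\Gamma\|_F^2+\frac12\sum_p\rho_p^2-2\sum_{p,j}\varepsilon_{pj}^3\Bigr).
\end{align}

The first inequality of Lemma~\ref{lem:zerosum}, applied to the columns of $\Delta$, gives $\delta\ge\frac n{n-1}\rho_p$ for every $p$. Hence $\delta^2\ge\frac n{n-1}\sum_p\rho_p^2$. Applied to the rows of $\Gamma$, it gives $\|\Gamma\|_F^2\ge\frac n{n-1}\sum_p\rho_p^2$. We apply the second inequality to the rows of $\Delta$. With
$$
\kappa=\frac{3n}{2(n-1)}+\frac12=\frac{4n-1}{2(n-1)},\qquad\gamma=\frac{n-2}{\sqrt{n(n-1)}},
$$
the bracket in \eqref{eq:lower} is therefore at least
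$$
\sum_p\rho_p\bigl(\kappa\rho_p-2\gamma\sqrt{\rho_p}\bigr)\ge-\frac{\gamma^2}\kappa\delta=-\frac{2(n-2)^2}{n(4n-1)}\delta.
$$
Finally, $(n-5)(4n-1)-2(n-2)^2=2n^2-13n-3$, which is positive for $n\ge7$.
\end{proof}

A matrix $H\in\cM_n$ with unimodular entries is {\it S-Hadamard} if both $H$ and its entrywise square have mutually orthogonal rows \cite{L19}. The Fourier matrix of any odd order is an example.

\begin{cor}\label{cor:delta}
Let $n\ge7$ and $U\in\cU_n$. Then $\delta_r(U)\ge\frac{n-3}{2n}$ for $2\le r\le n-2$. For $r=2$, equality holds if and only if $\sqrt nU$ is S-Hadamard. In particular,
$$
\min_{U\in\cU_n}\delta_2(U)=\frac{n-3}{2n}\qquad\text{for every odd }n\ge7.
$$
\end{cor}
\begin{proof}
By \cite[Theorem 4.4]{Ued26}, every $U\in\cU_n$ satisfies $\delta_r(U)\ge\delta_2(U)$ for $2\le r\le n-2$. The inequality thus follows from Theorem~\ref{thm:delta}. Equality for $r=2$ forces $\delta_1(U)=0$ and $\Sigma=0$, which says that $\sqrt nU$ is S-Hadamard. Conversely, in that case all entries of $R$ equal $1/n$ and $S=T=I_n/n$. Then \eqref{eq:delta2} gives $\delta_2(U)=\frac{n-3}{2n}$.
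\end{proof}


\begin{thebibliography}{99}

\bibitem{ALR25} O. Arizmendi, F. Lehner and A. Rosenmann, On matrices in finite free position, arXiv:2309.14343.

\bibitem{AB84} M. F. Atiyah and R. Bott, The moment map and equivariant cohomology, Topology {\bf 23} (1984), 1--28.

\bibitem{Bea00} A. Beauville, Determinantal hypersurfaces, Michigan Math. J. {\bf 48} (2000), 39--64.

\bibitem{BV82} N. Berline and M. Vergne, Classes caract\'eristiques \'equivariantes. Formule de localisation en cohomologie \'equivariante, C. R. Acad. Sci. Paris S\'er. I Math. {\bf 295} (1982), 539--541.

\bibitem{CKSV22} P. Chatterjee, M. Kumar, A. She and B. L. Volk, Quadratic lower bounds for algebraic branching programs and formulas, Comput. Complexity {\bf 31} (2022).

\bibitem{Ful98} W. Fulton, {\it Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{HV07} J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math. {\bf 60} (2007), 654--674.

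\bibitem{HO17} H. Huang and L. Oeding, Symmetrization of principal minors and cycle-sums, Linear Multilinear Algebra {\bf 65} (2017); arXiv:1510.02515.

\bibitem{Kal95} J. Kalkman, Cohomology rings of symplectic quotients, J. Reine Angew. Math. {\bf 458} (1995), 37--52.

\bibitem{LPR05} A. S. Lewis, P. A. Parrilo and M. V. Ramana, The Lax conjecture is true, Proc. Amer. Math. Soc. {\bf 133} (2005), 2495--2499.

\bibitem{L19} P. Lison\v{e}k, Kochen--Specker sets and Hadamard matrices, Theoret. Comput. Sci. {\bf 800} (2019), 142--145.

\bibitem{Mar21} A. W. Marcus, Polynomial convolutions and (finite) free probability, arXiv:2108.07054.

\bibitem{MSS22} A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, Probab. Theory Related Fields {\bf 182} (2022), 807--848.

\bibitem{NT12} T. Netzer and A. Thom, Polynomials with and without determinantal representations, Linear Algebra Appl. {\bf 437} (2012), 1579--1595.

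\bibitem{Oku74} M. Okumura, Hypersurfaces and a pinching problem on the second fundamental tensor, Amer. J. Math. {\bf 96} (1974), 207--213.

\bibitem{Ued26} Y. Ueda, Finite free position of maximal abelian $\ast$-subalgebras of the matrix algebra, arXiv:2609.39677.

\end{thebibliography}

\end{document}
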